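# Limits of Polynomial Sketches for Preserving Geometry: Capacity, Distance Recovery, Rankings, and Covariance Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

Whatever the decoder, a rank-$m$ linear sketch of isotropic Gaussian data in $\mathbb R^d$ keeps at most the fraction $m/d$ of the variance of a distance feature. No such limit holds for all nonlinear encoders, because one continuous real measurement can locate the data to any accuracy with high probability. We prove that the limit survives for polynomial encoders, with unrestricted coefficients, outputs read at infinite precision, and arbitrary decoders.

Let the outputs be polynomials whose degrees sum to $\Delta$. For any signal of energy $P$ in standard Gaussian noise, in any dimension, they carry $O(\Delta\log(1+P/\Delta))$ nats about the signal. This is the capacity order of $\Delta$ linear measurements, and it is attained for every $P$ and every list of degrees. The proof runs Brownian motion on the complex fibers of the encoder.

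For isotropic Gaussian data, a polynomial sketch therefore retains an $O(\Delta/d)$ fraction of the variance of any feature of the cosine distances to a query. Its Kendall correlation is $O(\sqrt{\Delta/d})$, and it retains an $O((\Delta/d)^2)$ fraction of covariance-shape information on average. The dimension order of the distributional Johnson–Lindenstrauss lemma is optimal among all bounded-degree sketches and all decoders. High degree does help: on Gaussian data, the best single measurement of degree $k$ is worth $\Theta(k^{2/3})$ linear ones.

## 1. Introduction

Retrieval and estimation systems store a short code in place of each high-dimensional vector. The code is often computed by a nonlinear encoder, chosen in the hope of retaining more than a projection with the same number of outputs. We determine how much can be gained when the encoder is a polynomial map.

The linear benchmark is due to Sao [1], who measured a sketch by what the best decoder can recover from it. For isotropic Gaussian data, a rank-$m$ sketch obeys three laws. Distance features retain the variance fraction $m/d$, neighbor rankings retain correlation of order $\sqrt{m/d}$, and covariance shape retains information of order $(m/d)^2$. Each proof splits a Gaussian vector into an observed part and an independent hidden part. A nonlinear encoder admits no such splitting. This leaves two questions. Are the three laws a consequence of linearity? If not, how many linear measurements is one nonlinear measurement worth?

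Earlier results do not settle these questions, because each restricts something other than the nonlinearity. The optimality theorem of Larsen and Nelson [2] allows any encoder, but requires distances to be read from the Euclidean metric of the output. The bounds of Jayram and Woodruff [3], Kane, Meka, and Nelson [4], and Alon and Klartag [5] concern linear maps or count bits. Gromov's waist inequality [6] gives every continuous map one large fiber, whereas decoding depends on typical fibers, and Alpert and Guth [7] showed that most fibers can be small. In fact, continuous information is far stronger than linear information on average (Kacewicz and Wasilkowski [8]). Krieg, Novak, and Ullrich [9, Remark 5] recover a vector to any accuracy, with high probability, from one random continuous measurement, and they ask for results about classes between linear and continuous. To our knowledge, no dimension-free limit was known even for exact quadratic measurements.

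Our approach is to study the fibers of the encoder in complex space, where Klartag [10] showed that every fiber is large near each of its points. We make three contributions.

1. We determine, up to universal constants, the capacity of an exact polynomial sketch, and we bound its weight on every Hermite level (Section 3).
2. We extend the three recovery laws and the Johnson–Lindenstrauss (JL) lower bound to polynomial sketches (Sections 4–6). The rank is replaced by the sum of the degrees.
3. We show that some dependence on degree is necessary on Gaussian data, and that the exponent for one measurement is exactly $2/3$ (Section 7).

The results have three limitations. The universal constants are not optimized, the measurements are nonadaptive, and for several measurements of Gaussian data we locate the exponent of the degree only between $2/3$ and $1$. The main text explains why each statement holds, and Appendix A contains the full proofs.

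## 2. The Encoder Problem: Output Dimension versus Degree

A *sketch* is a map $F:\mathbb R^d\to\mathbb R^m$ known to the decoder. It may depend on the data distribution. It may also be random and independent of the data, in which case we condition on it. A *decoder* is any measurable function of the observation. Logarithms are natural, and $c,C$ are positive universal constants that may change from line to line.

The output dimension alone limits nothing. Consider the one-hidden-layer ReLU network
$$
f(x)=\sum_{i=1}^d3^{-i}\max\{-1,\min\{1,x_i/\eta\}\}.
$$
Its single output lists the signs of all coordinates whenever $\min_i|x_i|\ge\eta$. On standard Gaussian data with small $\eta$, it recovers variance of order $d$. A limit must therefore involve the complexity of the encoder.

**Definition 2.1.** A *polynomial sketch* is a map $F=(f_1,\dots,f_m)$ of real polynomials with $\deg f_i\le k_i$, where $k_i\ge1$. Its *degree budget* is $\Delta=k_1+\dots+k_m$.

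The coefficients are arbitrary and the outputs are exact. The encoder may thus store information in very remote digits, or in a nearly exact algebraic relation among its outputs.

For $X\sim\mathcal N(0,I_d)$, let $\mathsf H_j$ be the span of the Hermite polynomials of degree exactly $j$. Summing over an orthonormal basis of $\mathsf H_j$, define the *retained weight*
$$
w_j(F)=\sum_h\bigl\|\mathbb E[h(X)\mid F(X)]\bigr\|_2^2 .
$$
In particular, $w_1(F)=\mathbb E\|\mathbb E[X\mid F(X)]\|^2$ is the total variance recovered by the best decoder. A linear map of rank $m$ has $w_j=\binom{m+j-1}{j}$. Hence $w_1(F)$ counts the linear measurements that would recover as much variance as $F$.

**Table 1.** Recovery laws for Gaussian data. The first three rows assume isotropy. The first two refer to Euclidean distance in the linear column and to cosine distance in the polynomial column.

| Target | Linear, rank $m$ [1] | Polynomial, budget $\Delta$ |
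|---|---|---|
| Distance features | $m/d$ | $\le C\Delta/d$ |
| Kendall correlation | $\asymp\sqrt{m/d}$ | $\le C\sqrt{\Delta/d}$ |
| Covariance shape | $\sim(m/d)^2$ | $\le C(\Delta/d)^2$ |
| Squared distance, covariance $\Sigma$ | $\le\alpha_m(\Sigma)$ | $\le\frac12+\frac12\alpha_{\lceil C\Delta\rceil}(\Sigma)$ |

## 3. The Information in an Exact Polynomial Sketch

### 3.1 Capacity

The first theorem assumes nothing about the signal except its energy.

**Theorem 3.1 (Capacity of a polynomial sketch).** *Let $S$ be a random vector in $\mathbb R^d$ with $\mathbb E\|S\|^2\le P$, and let $W\sim\mathcal N(0,I_d)$ be independent of $S$. Every polynomial sketch of budget $\Delta$ satisfies*
$$
I\bigl(S;F(S+W)\bigr)\le C\Delta\log\Bigl(1+\frac P\Delta\Bigr).
$$
*Conversely, for all $k_1,\dots,k_m\ge1$ and $P>0$, there are $d$, $S$, and $F$ for which the left side is at least $c\Delta\log(1+P/\Delta)$.*

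A linear sketch of rank $\Delta$ has capacity $\frac\Delta2\log(1+P/\Delta)$. Thus $m$ measurements of degree $k$ have the capacity of $\Theta(mk)$ linear ones.

### 3.2 Gaussian data

For Gaussian data, no added noise is needed and the logarithm disappears.

**Theorem 3.2 (Retained weights).** *Let $X\sim\mathcal N(0,I_d)$. Every polynomial sketch of budget $\Delta$ satisfies*
$$
w_j(F)\le(C\Delta)^j\qquad\text{for all }j\ge1 .
$$
*If $X_\rho=\rho X+\sqrt{1-\rho^2}\,X'$, where $X'$ is an independent copy of $X$ and $0\le\rho<1$, then*
$$
I\bigl(X_\rho;F(X)\bigr)\le C\Delta\log\frac1{1-\rho^2}.
$$

### 3.3 The mechanism: complex fibers

Call a polynomial sketch on $\mathbb R^n$, with $n>m$, *regular* if its Jacobian
$$
J(z)=\det\bigl(F'(z)F'(z)^*\bigr)^{1/2}
$$
is bounded away from zero on $\mathbb C^n$. Every sketch is the limit, as $\epsilon\to0$, of the regular sketches
$$
F_\epsilon(x,x')=F(x)+\epsilon x',\qquad (x,x')\in\mathbb R^{d+m}, \tag{1}
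$$
which have the same budget. Let $B$ be Brownian motion in $\mathbb C^n$, so that its real and imaginary parts are independent standard Brownian motions. Both upper bounds follow from one estimate.

**Proposition 3.3 (Reference law).** *Let $F$ be regular. Let $S$ be any random vector in $\mathbb R^n$, and let $S$, $W\sim\mathcal N(0,I_n)$, and $B$ be independent. Fix $t>0$ and put $X=S+W$ and $Y=X+B_t$. Let $p(\cdot\mid S,Y)$ be the conditional density of $F(X)$. There is a subprobability density $\nu(\cdot\mid Y)$ on $\mathbb R^m$ such that*
$$
\Lambda=\log\frac{p(F(X)\mid S,Y)}{\nu(F(X)\mid Y)}
\qquad\text{satisfies}\qquad
\mathbb E\,e^{\Lambda/(48\Delta)}\le C(1+t).
$$

So once a blurred copy $Y$ of the data is known, the exact sketch adds only $O(\Delta\log(2+t))$ nats about $S$.

The proof compares both densities with $1/J(X)$. Bézout's theorem bounds $p$ from above, by a higher-codimension form of Kane's bound on Gaussian surface area [11]. For $\nu(y\mid Y)$ we take a weighted area of the complex fiber $F^{-1}(y)$ near $Y$. Brownian motion on the fiber through $X$ follows $X+B_t$ to within $O(\sqrt{mt})$, regardless of $n$, so this area is large at $y=F(X)$. Finally, complex noise raises $\log J$ by only $O(\Delta\log(2+t))$. The Jacobian, which holds all dependence on the coefficients, then cancels.

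The idea of confining a holomorphic martingale to a fiber comes from Klartag [10]. The heat-kernel comparison we use is of the kind proved by Cheng, Li, and Yau [12]. We prove the forms we need.

## 4. Distance Recovery

One quadratic measurement records the norm of a point. Given the two norms, a distance is a function of the angle between the points, so the angle is the quantity that remains to be recovered.

### 4.1 The singular spectrum

Let $d\ge3$. Let $X,X'$ be independent, almost surely nonzero, and rotation invariant in law; isotropic centered Gaussians are an example. Put
$$
\Theta=\frac X{\|X\|},\qquad \Theta'=\frac{X'}{\|X'\|},\qquad T=\langle\Theta,\Theta'\rangle,\qquad \mathcal O=(F(X),\|X\|,X').
$$
The decoder sees the second point in full, so our bounds also cover the observation $(F(X),F(X'))$. Following [1], the recovery operator is $\mathcal Ag=\mathbb E[g(T)\mid\mathcal O]$, acting on centered square-integrable features. Let $P_j$ be the Gegenbauer polynomials for the sphere in $\mathbb R^d$, normalized by $P_j(1)=1$.

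**Theorem 4.1 (Spectrum of the recovery operator).** *For every measurable $F$, the polynomials $P_j$, $j\ge1$, are singular functions of $\mathcal A$. If $F$ is a polynomial sketch of budget $\Delta$, the corresponding singular values satisfy*
$$
\ell_j\le\sqrt{j!}\,\Bigl(\frac{C\Delta}d\Bigr)^{j/2},
\qquad
\|\mathcal A\|_{\mathrm{op}}^2=\sup_{j\ge1}\ell_j^2\le\frac{C\Delta}d .
$$

Averaging over $X'$ diagonalizes the operator even when $F$ has no symmetry, and Theorem 3.2 bounds each diagonal entry. A linear map of rank $m$ has $\ell_1^2=m/d$, so the order of the operator norm is sharp.

### 4.2 General covariance

Let $X,X'\sim\mathcal N(\mu,\Sigma)$ be independent, where $\Sigma\ne0$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Put $D=\|X-X'\|^2$ and, as in [1], $\alpha_r(\Sigma)=\sum_{j\le r}\lambda_j^2\big/\sum_j\lambda_j^2$.

**Theorem 4.2 (Comparison with principal components).** *For every polynomial sketch of budget $\Delta$, with $r=\lceil C\Delta\rceil$,*
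$$
\mathbb E\bigl\|X-\mathbb E[X\mid F(X)]\bigr\|^2\ge\sum_{j>r}\lambda_j,
\qquad
\frac{\operatorname{Var}\bigl(\mathbb E[D\mid F(X),X']\bigr)}{\operatorname{Var}D}\le\frac{1+\alpha_r(\Sigma)}2 .
$$

The term $1/2$ is the share of $\operatorname{Var}D$ carried by the two norms. The top $m$ principal components together with $\|x-\mu\|^2$ have budget $m+2$ and recover exactly the fraction $(1+\alpha_m(\Sigma))/2$.

### 4.3 The JL dimension

**Theorem 4.3 (Optimality among polynomial sketches).** *Let $0<\varepsilon,\delta\le1/16$. Suppose that a random polynomial sketch $F$ of budget at most $\Delta$, and a decoder $g$ sharing its randomness, satisfy*
$$
\Pr\Bigl(\bigl|g(F(x),x')-\|x-x'\|^2\bigr|\le\varepsilon\|x-x'\|^2\Bigr)\ge1-\delta
$$
*for all $x,x'\in\mathbb R^d$. Then $\Delta\ge c\min\{d,\varepsilon^{-2}\log(1/\delta)\}$.*

Such a decoder distinguishes independent Gaussian vectors from $8\varepsilon$-correlated ones. This requires of order $\log(1/\delta)$ nats, and Theorem 3.2 provides only $O(\Delta\varepsilon^2)$. Hadar, Liu, Polyanskiy, and Shayevitz [13] used correlation testing in a similar way for protocols that exchange bits.

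## 5. Rankings Under Polynomial Sketches

Let the query $X_0$ and candidates $X_1,\dots,X_q$ be i.i.d., with a law as in Section 4.1. Let $T_i$ be the cosine between $X_0$ and $X_i$. The observation $\mathcal O_q$ consists of $X_0$ and all pairs $(F(X_i),\|X_i\|)$.

**Theorem 5.1 (Shared query).** *For every polynomial sketch of budget $\Delta$, every $q$, and every square-integrable $G=G(T_1,\dots,T_q)$,*
$$
\operatorname{Var}\bigl(\mathbb E[G\mid\mathcal O_q]\bigr)\le\frac{C\Delta}d\operatorname{Var}G .
$$
*Consequently, any ranking computed from $\mathcal O_q$ has expected Kendall correlation at most $C\sqrt{\Delta/d}$ with the cosine ranking. If $\mathcal N$ is the set of the $r$ candidates with the largest cosines, and $\widehat{\mathcal N}$ is any $r$-set computed from $\mathcal O_q$, then*
$$
\mathbb E\frac{|\mathcal N\cap\widehat{\mathcal N}|}r\le\frac rq+C\sqrt{\frac\Delta d}.
$$

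The proof reveals the candidates one at a time and applies Theorem 4.1 to each martingale difference. The bounds are uniform in $q$ and $r$, so they cover growing neighborhoods.

## 6. Covariance-Shape Information

Consider the family $\mathcal N(0,e^\zeta(I_d+\vartheta H))$ at $\zeta=\vartheta=0$, where $H\ne0$ is symmetric and traceless.

**Theorem 6.1 (Shape contraction).** *Replace $H$ by $UHU^\top$, where $U$ is Haar orthogonal. For every polynomial sketch of budget $\Delta$, the mean fraction of the Fisher information about $\vartheta$ retained by $F(X)$ is at most $C(\Delta/d)^2$. The same holds when the scale $\zeta$ is unknown.*

The shape scores span a subspace of $\mathsf H_2$ whose dimension has order $d^2$. The sketch places total weight $O(\Delta^2)$ on it.

## 7. Sharpness: The Value of Degree

Linear maps show that the bound $w_1\le C\Delta$ is sharp as a function of the budget. One can also ask what is gained by concentrating the budget in a few outputs.

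**Theorem 7.1 (One measurement).** *For all $k\ge1$,*
$$
c\,k^{2/3}\le\sup_d\ \sup_{\deg f\le k}w_1(f)\le C\,k^{2/3}.
$$
*Hence the supremum of $w_1$ over sketches with $m$ outputs of degree at most $k$ lies between $c\,mk^{2/3}$ and $C\,mk$.*

The exponent has a simple explanation. To store $s$ nats in one real number, the construction makes $f$ constant to accuracy $e^{-\Theta(s)}$ on each of $e^{\Theta(s)}$ cells. The gaps between the cells have width of order $s^{-1/2}$. Crossing such a gap at this accuracy takes degree of order $s\cdot s^{1/2}$. The upper bound uses Gaussian small-set expansion to show that no other design does better.

## 8. Discussion: Implications for Practice

**Learned encoders.** On Gaussian data, a quadratic or cubic autoencoder with $m$ outputs reconstructs no better than $O(m)$ principal components. Neither a stronger decoder nor higher numerical precision changes this.

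**Precision.** The constructions in Theorems 3.1 and 7.1 gain by hiding a discrete code in the digits of a real output. Comparisons between encoders of high complexity should therefore count stored bits as well as coordinates.

**Other distributions.** Theorem 3.1 extends the reconstruction limit to smoothed subgaussian data. Let $X=S+W$, and suppose $\mathbb Ee^{\langle u,S\rangle}\le e^{\kappa\|u\|^2/2}$ for all $u$. The Donsker–Varadhan inequality gives $\mathbb E\|\mathbb E[S\mid F(X)]\|^2\le2\kappa I(S;F(X))$. Theorem 3.2, applied conditionally on $S$, gives $\mathbb E\|\mathbb E[W\mid F(X)]\|^2\le C\Delta$. The variance of $X$ recovered is therefore at most $C(1+\kappa)\Delta\log(2+\kappa d/\Delta)$.

## 9. Research Directions

**Conjecture 9.1 (Additivity).** Every polynomial sketch satisfies $w_1(F)\le C\sum_ik_i^{2/3}$. Our proof for one output uses the order of the real line, and we do not know a substitute in higher dimensions.

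**Research Direction 9.2 (Adaptive measurements).** Determine the capacity when each polynomial may depend on the earlier exact outputs. Our proof needs the union of the complex fibers over real values to be algebraic, and adaptivity destroys this property.

**Research Direction 9.3 (The exact constant).** Decide whether $w_1(F)\le\Delta$ always holds. Linear maps of full row rank give equality.

## 10. Conclusion

The scales $m/d$, $\sqrt{m/d}$, and $(m/d)^2$ are not specific to linear maps. Once norms are set aside, they govern every polynomial sketch, with the sum of the degrees in place of the rank. For each fixed degree, random projection is optimal up to a constant factor on isotropic Gaussian data, even against exact real outputs and unrestricted decoders.

---

## Appendix A. Proofs

Write $K=\prod_ik_i$, so that $\log K\le\Delta$ and $m\le\Delta$. Integrals over submanifolds are with respect to surface measure $\sigma$. We use four standard results.

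* **Variational bound.** If $p(\cdot\mid A,Y)$ is the conditional density of $Z$ and $\nu(\cdot\mid Y)$ is a subprobability density, then $I(A;Z\mid Y)\le\mathbb E\log\frac{p(Z\mid A,Y)}{\nu(Z\mid Y)}$.
* **Hypercontractivity** [14]. For $h\in\mathsf H_j$ and $p\ge2$, $\|h\|_p\le(p-1)^{j/2}\|h\|_2$. For a set $A$ of Gaussian measure $a$, $\Pr(X\in A,\,X_\rho\in A)\le a^{2/(1+\rho)}$.
* **Carbery–Wright** [15]. A nonzero polynomial $Q$ of degree at most $k$ in standard Gaussians satisfies $\Pr(|Q|\le\eta\|Q\|_2)\le Ck\eta^{1/k}$.
* **I-MMSE** [16]. If $X$ is square integrable and $Y_s=\sqrt sX+Z$, with $Z$ independent standard Gaussian noise, then $I(X;Y_s)=\frac12\int_0^s\mathbb E\|X-\mathbb E[X\mid Y_u]\|^2du$.

### A.1 Three lemmas

**Lemma A.1 (Area of level sets).** *Let $Q:\mathbb R^N\to\mathbb R^m$ be a polynomial submersion with $\deg Q_i\le k_i$ and Jacobian $J_Q$. Let $X\sim\mathcal N(a,sI_N)$ have density $\varphi$. For every $y$,*
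$$
\int_{Q^{-1}(y)}\varphi\,d\sigma\le K(2\pi s)^{-m/2}. \tag{2}
$$
*Moreover, $Q(X)$ has a density $p$, and*
$$
\mathbb E\bigl[p(Q(X))\,J_Q(X)\bigr]\le K(2\pi s)^{-m/2}. \tag{3}
$$

*Proof.* After translating and rescaling, assume $a=0$ and $s=1$. Call the integral $\alpha(y)$. Let $G$ be an $N\times(m+1)$ standard Gaussian matrix, and define $Q_G(\theta)=Q(G\theta)$ on the unit sphere $\mathbb S^m$.

For fixed $\theta$, the vector $G\theta$ is standard Gaussian and independent of the restriction of $G$ to $\theta^\perp$. Given $G\theta$, the absolute Jacobian determinant of $Q_G$ at $\theta$ therefore has mean $\kappa_mJ_Q(G\theta)$. Here $\kappa_m=2^{m/2}\Gamma(\frac{m+1}2)/\sqrt\pi$ is the mean absolute determinant of an $m\times m$ standard Gaussian matrix. Note that $\kappa_m\sigma(\mathbb S^m)=2(2\pi)^{m/2}$.

By Sard's theorem, almost every $y$ is a regular value of $Q_G$. Its preimages are then nondegenerate solutions of $Q(G\theta)=y$, $\|\theta\|^2=1$. By Bézout's theorem there are at most $2K$ of them. For a Borel set $E\subset\mathbb R^m$, the coarea and area formulas give
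$$
2(2\pi)^{m/2}\int_E\alpha
=\kappa_m\sigma(\mathbb S^m)\,\mathbb E\bigl[J_Q(X)\mathbf 1_E(Q(X))\bigr]
=\mathbb E\int_E\#Q_G^{-1}(y)\,dy\le2K|E| .
$$
Thus (2) holds for almost every $y$. Since $Q$ is a submersion, inserting a continuous compactly supported cutoff makes the integral continuous in $y$. Hence $\alpha$ is lower semicontinuous, and (2) holds everywhere.

The coarea formula also shows that $p$ exists and that $p(y)\,\mathbb E[J_Q(X)\mid Q(X)=y]=\alpha(y)$. Averaging over $y=Q(X)$ gives (3). ∎

**Lemma A.2 (Growth under complex noise).** *Let $Q:\mathbb C^n\to\mathbb C^L$ be a nowhere vanishing polynomial map of degree at most $\Delta$, and put $\lambda=1/(8\Delta)$. If $W\sim\mathcal N(0,I_n)$ is independent of $B$, then*
$$
\mathbb E\|Q(W+B_t)\|^\lambda\cdot\mathbb E\|Q(W)\|^{-\lambda}\le C(1+t).
$$

*Proof.* Let $G_1,G_2$ be independent standard Gaussian vectors. Put $\Psi(\theta)=Q(G_1\cos\theta+G_2\sin\theta)$ and $M=\max_{\theta\in\mathbb R}\|\Psi(\theta)\|$. Choose $\tau\ge0$ with $\sinh^2\tau=t$. Then $\Psi(i\tau)$ has the law of $Q(W+B_t)$. The function $e^{i\Delta\theta}\Psi(\theta)$ is a polynomial in $e^{i\theta}$ of degree at most $2\Delta$, so the maximum principle gives
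$$
\|\Psi(i\tau)\|\le e^{\Delta\tau}M. \tag{4}
$$

For $z=|z|e^{i\theta_0}$ we have
$$
|e^{i\theta}-z|\ge(1+|z|)\Bigl|\sin\frac{\theta-\theta_0}2\Bigr|. \tag{5}
$$
Take the component of $\Psi$ along a unit vector for which the maximum $M$ is attained, and factor it. By (5),
$$
\frac M{\|\Psi(\theta)\|}\le\prod_l\Bigl|\sin\frac{\theta-\theta_l}2\Bigr|^{-1},
$$
with at most $2\Delta$ factors. By Hölder's inequality, the mean of $(M/\|\Psi(\theta)\|)^{2\lambda}$ over the circle is at most $C_0$, the mean of $|\sin(\theta/2)|^{-1/2}$.

The law of $(M,\Psi(\theta))$ does not depend on real $\theta$. With $R=\|\Psi(0)\|$, it follows that $\mathbb E(M/R)^{2\lambda}\le C_0$. The variable $\|\Psi(\pi/2)\|\le M$ is an independent copy of $R$, so also $\mathbb ER^{2\lambda}\,\mathbb ER^{-2\lambda}\le C_0$. By Cauchy–Schwarz,
$$
\mathbb EM^\lambda\,\mathbb ER^{-\lambda}\le\bigl(\mathbb E(M/R)^{2\lambda}\;\mathbb ER^{2\lambda}\;\mathbb ER^{-2\lambda}\bigr)^{1/2}\le C_0 .
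$$
Combine this with (4) and $e^{\tau/8}\le2(1+t)$. ∎

Now let $F$ be regular. Write $Z_y=\{z\in\mathbb C^n:F(z)=y\}$ and $\varphi_t(z)=(2\pi t)^{-n}e^{-\|z\|^2/(2t)}$. Let $\Pi(z)$ be the orthogonal projection onto the complex subspace $\ker F'(z)$. It is smooth and bounded. The equation
$$
d\xi_t=\Pi(\xi_t)\,dB_t,\qquad\xi_0=x,
$$
therefore has a unique global strong solution, which is a Markov process and a square-integrable martingale.

**Lemma A.3 (Brownian motion on a fiber).** *Let $y=F(x)$ and $t>0$.*

1. *$\xi_t\in Z_y$.*
2. *$\mathbb E\exp\bigl(\|x+B_t-\xi_t\|^2/(4t)\bigr)\le2^m$.*
3. *$\mathbb E\psi(\xi_t)\le\mathbb E\psi(x+B_t)$ for every continuous plurisubharmonic $\psi\ge0$ of polynomial growth.*
4. *The law of $\xi_t$ is at most $(2\pi t)^m\varphi_t(z-x)\,d\sigma(z)$ on $Z_y$.*

*Proof.* Identify $\mathbb C^n$ with $\mathbb R^{2n}$. The generator of $\xi$ is $\mathcal L=\frac12\operatorname{tr}(\Pi\nabla^2)$.

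(1) We have $F'\Pi=0$. Also $\mathcal LF=0$, because a holomorphic function is harmonic on every complex affine subspace. Apply Itô's formula.

(2) The martingale $M_t=x+B_t-\xi_t$ equals $\int_0^t(I-\Pi)\,dB$, and $I-\Pi$ is a projection of real rank $2m$. For an integer $p\ge1$, the drift of $\|M_t\|^{2p}$ is thus at most $p(2m+2p-2)\|M_t\|^{2p-2}$. By induction,
$$
\mathbb E\|M_t\|^{2p}\le t^p\prod_{i=0}^{p-1}(2m+2i).
$$
These are the moments of $t\chi^2_{2m}$, and $\mathbb E\exp(\chi^2_{2m}/4)=2^m$.

(3) For $s<t$, the function $u(s,z)=\mathbb E\psi(z+B_{t-s})$ is smooth and plurisubharmonic in $z$. The range of $I-\Pi$ is a complex subspace, so
$$
(\partial_s+\mathcal L)u=-\tfrac12\operatorname{tr}\bigl((I-\Pi)\nabla^2u\bigr)\le0 .
$$
Hence $u(s,\xi_s)$ is a nonnegative supermartingale. Let $s\uparrow t$ and apply Fatou's lemma.

(4) For fixed $z'$, the kernel $\Phi_s(z,z')=(2\pi s)^{-(n-m)}e^{-\|z-z'\|^2/(2s)}$ satisfies
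$$
(\partial_s-\mathcal L)\Phi_s=\frac{\|(I-\Pi(z))(z-z')\|^2}{2s^2}\,\Phi_s\ge0 .
$$
Let $g\ge0$ be continuous and compactly supported on $Z_y$, and put $u(s,z)=\int_{Z_y}\Phi_s(z,z')g(z')\,d\sigma(z')$. Then $u(t-s,\xi_s)$ is a nonnegative supermartingale for $s<t$. The manifold $Z_y$ is smooth of real dimension $2(n-m)$, so $u(s,\cdot)\to g$ locally uniformly on $Z_y$ as $s\downarrow0$. Fatou's lemma gives $\mathbb Eg(\xi_t)\le u(t,x)$, which is the claim. ∎

### A.2 Proof of Proposition 3.3

For $y\in\mathbb R^m$, define
$$
\nu(y\mid Y)=\frac{(2\pi t)^{m/2}}K\int_{Z_y}\frac{\varphi_t(z-Y)}{J(z)}\,d\sigma(z).
$$

*Total mass.* The fibers over real values fill the real manifold $\mathcal M=\{z:\operatorname{Im}F(z)=0\}$. We claim that the coarea factor of $F:\mathcal M\to\mathbb R^m$ is at most $J$.

Put $\Gamma=(F'F'^*)^{-1}$ and $b_i=F'^*\Gamma e_i$. Then $F'b_i=e_i$, and the $b_i$ form a real basis of the orthogonal complement of $\ker F'$ in the tangent space of $\mathcal M$. Their real Gram matrix is $\operatorname{Re}\Gamma=(\Gamma+\overline\Gamma)/2$. By concavity of $\log\det$, the coarea factor is
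$$
\det(\operatorname{Re}\Gamma)^{-1/2}\le\det(\Gamma)^{-1/2}=J .
$$
Apply (2) to the polynomial submersion $\operatorname{Im}F:\mathbb R^{2n}\to\mathbb R^m$. This gives
$$
\int_{\mathbb R^m}\nu(y\mid Y)\,dy\le\frac{(2\pi t)^{m/2}}K\int_{\mathcal M}\varphi_t(z-Y)\,d\sigma(z)\le1 .
$$

*Value at the sketch.* Start $\xi$ at $X$, driven by the same $B$ that defines $Y$, and run it until time $2t$. Let $\mathbb E_t$ denote expectation given $S$, $W$, and $(B_s)_{s\le t}$. Put $v=Y-\xi_t$, so that
$$
\frac{\varphi_t(z-Y)}{\varphi_t(z-\xi_t)}=\exp\Bigl(\frac{\langle z-\xi_t,v\rangle}t-\frac{\|v\|^2}{2t}\Bigr),
$$
with the real inner product. The Markov property and Lemma A.3(1) and (4) give
$$
\nu(F(X)\mid Y)\ge\frac1{K(2\pi t)^{m/2}}\,\mathbb E_t\exp\Bigl(\frac{\langle\xi_{2t}-\xi_t,v\rangle}t-\frac{\|v\|^2}{2t}-\log J(\xi_{2t})\Bigr).
$$
The inner product has conditional mean zero. By Jensen's inequality,
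$$
-\log\nu(F(X)\mid Y)\le\log K+\frac m2\log(2\pi t)+\frac{\|v\|^2}{2t}+\mathbb E_t\log J(\xi_{2t}).
$$

*Cancellation of the Jacobian.* Given $(S,Y)$, the vector $X$ is Gaussian with covariance $sI_n$, where $s=t/(1+t)$. We obtain
$$
\Lambda\le A_1+A_2+A_3+2\log K+\frac m2\log(1+t),
$$
where
$$
A_1=\log\frac{p(F(X)\mid S,Y)\,J(X)}{K(2\pi s)^{-m/2}},\qquad
A_2=\frac{\|v\|^2}{2t},\qquad
A_3=\mathbb E_t\log J(\xi_{2t})-\log J(X).
$$
By (3), $\mathbb Ee^{A_1}\le1$. By Lemma A.3(2), $\mathbb Ee^{A_2/2}\le2^m$. Jensen's inequality then gives $\mathbb Ee^{A_i/(16\Delta)}\le2$ for $i=1,2$.

By Cauchy–Binet, $J$ is the norm of the vector of $m\times m$ minors of $F'$. This vector is a polynomial map of degree at most $\Delta$. In particular, $J^\lambda$ is plurisubharmonic, where $\lambda=1/(8\Delta)$. We now condition on $S$ and apply Jensen's inequality, Cauchy–Schwarz, Lemma A.3(3), and Lemma A.2:
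$$
\begin{aligned}
\bigl(\mathbb E[e^{\lambda A_3/2}\mid S]\bigr)^2
&\le\mathbb E[J(\xi_{2t})^\lambda\mid S]\;\mathbb E[J(X)^{-\lambda}\mid S]\\
&\le\mathbb E[J(S+W+B_{2t})^\lambda\mid S]\;\mathbb E[J(S+W)^{-\lambda}\mid S]\le C(1+t).
\end{aligned}
$$
Since $\lambda/2=1/(16\Delta)$, Hölder's inequality with three factors finishes the proof. ∎

### A.3 Proof of Theorem 3.1

*Upper bound.* Mutual information is lower semicontinuous under convergence in law. By (1), with $S$ padded by zeros, we may therefore assume that $F$ is regular.

If $P\le\Delta$, then $I(S;F(X))\le I(S;X)\le P/2$, which suffices. Otherwise take $t=P/\Delta$. The variational bound, Jensen's inequality, and Proposition 3.3 give
$$
I(S;F(X))\le I(S;Y)+\mathbb E\Lambda\le\frac P{2(1+t)}+48\Delta\log\bigl(C(1+t)\bigr)\le C\Delta\log(1+t).
$$

*Lower bound.* We use the classical majority amplifier of degree $2b+1$,
$$
A_b(u)=\sum_{i=b+1}^{2b+1}\binom{2b+1}iu^i(1-u)^{2b+1-i}.
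$$
It satisfies $A_b(u)+A_b(1-u)=1$. For real $u\le1/2$, bounding each term gives $|A_b(u)|\le|u|\,(4|u||1-u|)^b$. Hence
$$
|A_b(u)|\le(5|u|)^b\quad(|u|\le\tfrac14),\qquad
0\le A_b(u)\le(\tfrac89)^b\quad(0\le u\le\tfrac13). \tag{6}
$$

It suffices to obtain $ck\log(1+P/k)$ nats from one polynomial of degree at most $k$. The general case follows by using independent blocks of coordinates with energies $Pk_i/\Delta$.

Fix a large constant $a_0$. If $k\le2$ or $P<3a_0$, one linear measurement of a Gaussian signal gives $\frac12\log(1+P)$, which suffices. Otherwise replace $k$ by $\min\{k,\lfloor P/a_0\rfloor\}$. This changes the target by at most a constant factor, and now $k\ge3$ and $a=P/k\ge a_0$. Put
$$
b=\Bigl\lfloor\frac{k-1}2\Bigr\rfloor,\qquad d=\lceil a^{b/8}\rceil,\qquad S=\sqrt P\,e_N,\qquad f(x)=\sum_{j=1}^dj\,A_b\Bigl(\frac{x_j}{\sqrt P}\Bigr),
$$
where $N$ is uniform on $\{1,\dots,d\}$.

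With probability at least $1/2$, every $|W_j|\le3\sqrt{\log d}$. On this event $5|W_j|/\sqrt P\le15\sqrt{(\log a)/a}\le a^{-1/3}$. By (6) and the symmetry of $A_b$,
$$
|f(S+W)-N|\le d^2a^{-b/3}\le4a^{-b/12}<\tfrac12 .
$$
Fano's inequality gives $I(S;f(S+W))\ge\frac12\log d-\log2\ge ck\log(1+a)$. ∎

### A.4 Proof of Theorem 3.2

The quantity $\|\mathbb E[h\mid F]\|_2^2$ is the supremum of $\mathbb E[2h\,g(F)-g(F)^2]$ over bounded continuous $g$. Hence $w_j(F)\le\liminf_{\epsilon\to0}w_j(F_\epsilon)$, and we may assume that $F$ is regular.

Apply Proposition 3.3 to $x\mapsto F(x/\sqrt2)$, with $S\sim\mathcal N(0,I_n)$ and $t=1$. The sketch is $F(G)$, where $G=(S+W)/\sqrt2$ is standard Gaussian. Put
$$
V=\frac{3S-\operatorname{Re}Y}{\sqrt6}.
$$
A covariance calculation shows that $V$ is standard Gaussian, is independent of $Y$, and has correlation $\rho_0=1/\sqrt{12}$ with $G$. Since $V$ is a function of $(S,Y)$, every measurable $\Phi\ge0$ satisfies
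$$
\mathbb E\bigl[\Phi(V,F(G))e^{-\Lambda}\bigr]\le\mathbb E\int\Phi(V,y)\,\nu(y\mid Y)\,dy\le\sup_y\mathbb E\,\Phi(V,y). \tag{7}
$$

The rest adapts the usual proof of the level-$j$ inequalities [14]. Let $(h_a)$ be an orthonormal basis of $\mathsf H_j$, and put $\beta_a(y)=\mathbb E[h_a(G)\mid F(G)=y]$. Define the unit vector $h_y=\sum_a\beta_a(y)h_a/\|\beta(y)\|$, choosing any fixed unit vector when $\beta(y)=0$. Because $\mathbb E[h_a(V)\mid G]=\rho_0^jh_a(G)$,
$$
\mathbb E\bigl[h_{F(G)}(V)\mid F(G)\bigr]=\rho_0^j\|\beta(F(G))\| .
$$
With $L=\frac j{12}|h_{F(G)}(V)|^{2/j}$, this gives
$$
w_j(F)=\mathbb E\|\beta(F(G))\|^2\le12^j\,\mathbb E\,h_{F(G)}(V)^2=\bigl(144\,\|L\|_j/j\bigr)^j. \tag{8}
$$

For a fixed unit $h\in\mathsf H_j$ and an integer $p\ge1$, hypercontractivity gives $\mathbb E(j|h(V)|^{2/j})^p\le\max\{j,2p\}^p$. Summing the exponential series,
$$
\mathbb E\exp\Bigl(\frac j{12}|h(V)|^{2/j}\Bigr)\le e^{j/12}+2\le e^{2j}.
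$$
By (7), $\mathbb Ee^{L-\Lambda-2j}\le1$, and so $\|(L-\Lambda-2j)_+\|_j\le j$. Proposition 3.3 gives $\|\Lambda_+\|_j\le Cj\Delta$. Therefore $\|L\|_j\le Cj\Delta$, and (8) proves the bound on $w_j$.

For the mutual information, let $Y_s=\sqrt sX+X'$. Apply I-MMSE once unconditionally and once given $F(X)$, and subtract:
$$
I(Y_s;F(X))=\frac12\int_0^s\mathbb E\bigl\|\mathbb E[X\mid Y_u,F(X)]-\mathbb E[X\mid Y_u]\bigr\|^2du .
$$
Given $Y_u$, the vector $X$ is Gaussian with covariance $I_d/(1+u)$. Affine substitutions preserve the budget, so the bound on $w_1$ makes the integrand at most $C\Delta/(1+u)$. Integrate, and take $1+s=1/(1-\rho^2)$. ∎

### A.5 Proofs of Theorems 4.1–4.3

*Theorem 4.1.* Let $(Y_{ja})_{a\le N_j}$ be an orthonormal basis of the spherical harmonics of degree $j$. The functions $\phi_j=\sqrt{N_j}P_j$ are an orthonormal basis for the law of $T$. Write $\widehat Y_{ja}=\mathbb E[Y_{ja}(\Theta)\mid F(X),\|X\|]$. The addition formula gives
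$$
\mathcal A\phi_j=N_j^{-1/2}\sum_a\widehat Y_{ja}\,Y_{ja}(\Theta').
$$
Integrating over $\Theta'$ shows that these images are orthogonal, with
$$
\ell_j^2=\frac1{N_j}\sum_a\mathbb E\widehat Y_{ja}^2=\mathbb EP_j\bigl(\langle\Theta,\widetilde\Theta\rangle\bigr). \tag{9}
$$
Here $\widetilde\Theta$ is a conditionally independent copy of $\Theta$ given $(F(X),\|X\|)$.

Now let $F$ be polynomial, and condition on $\|X\|=R$. Write $\Theta=G/\|G\|$ with $G$ standard Gaussian. Split each $f_i(Rx)$ into its even and odd parts. Make each part homogeneous, without raising its degree, by multiplying its terms by powers of $\|x\|^2$. These polynomials and $\|x\|^2$ form a sketch $\widetilde F$ of budget at most $2\Delta+2$, and $\widetilde F(G)$ determines both $F(R\Theta)$ and $\|G\|$.

The harmonic polynomials $\|G\|^jY_{ja}(\Theta)/(\mathbb E\|G\|^{2j})^{1/2}$ are orthonormal in $\mathsf H_j$. Since $\|G\|$ is independent of $\Theta$, we get
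$$
\sum_a\mathbb E\bigl[\widehat Y_{ja}^2\mid\|X\|=R\bigr]\le w_j(\widetilde F)\le(C\Delta)^j .
$$
Also $N_j\ge\binom{d+j-2}j\ge(d-1)^j/j!$. This proves the bound on $\ell_j$.

For the supremum, use Laplace's representation $P_j(u)=\mathbb E(u+i\sqrt{1-u^2}\,\eta)^j$, where $\eta$ is a coordinate of a uniform point on $\mathbb S^{d-2}$. For $j\ge2$ it gives
$$
|P_j(u)|\le u^2+\frac{1-u^2}{d-1}\le P_2(u)+\frac2{d-1}.
$$
By (9), $\ell_j^2\le\ell_2^2+2/(d-1)$ for $j\ge2$. Together with the bounds on $\ell_1$ and $\ell_2$, this proves the norm bound when $\Delta\le d$. For $\Delta>d$ it is trivial. ∎

*Theorem 4.2.* Translate so that $\mu=0$, and write $X=\Sigma^{1/2}G$. The matrix $\Gamma=\operatorname{Cov}(\mathbb E[G\mid F(X)])$ satisfies $0\preceq\Gamma\preceq I$. By Theorem 3.2, $\operatorname{tr}\Gamma\le r$. Hence $\operatorname{tr}(\Sigma^p\Gamma)\le\sum_{j\le r}\lambda_j^p$ for $p=1,2$. The case $p=1$ is the first claim. For the second,
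$$
\mathbb E[D\mid F(X),X']=\mathbb E\bigl[\|X\|^2\mid F(X)\bigr]+\|X'\|^2-2\bigl\langle\mathbb E[X\mid F(X)],X'\bigr\rangle .
$$
The three terms are uncorrelated. Their variances are at most $2\operatorname{tr}\Sigma^2$, $2\operatorname{tr}\Sigma^2$, and $4\operatorname{tr}(\Sigma^2\Gamma)$. Divide by $\operatorname{Var}D=8\operatorname{tr}\Sigma^2$. ∎

*Theorem 4.3.* First suppose that $d\ge8\varepsilon^{-2}\log(2/\delta)$. Then $\Pr(|\chi_d^2/d-1|>\varepsilon)\le\delta$. Let $X,X'$ be standard Gaussian vectors with correlation $\rho$, so that $\|X-X'\|^2\sim2(1-\rho)\chi_d^2$. Consider the event
$$
g(F(X),X')\ge2d(1-\varepsilon)^2 .
$$
Its probability is at least $1-2\delta$ when $\rho=0$. It is at most $2\delta$ when $\rho=8\varepsilon$, because $(1-8\varepsilon)(1+\varepsilon)^2<(1-\varepsilon)^2$.

Given the shared randomness, the divergence of the law of $(F(X),X')$ at $\rho=8\varepsilon$ from its law at $\rho=0$ is a mutual information. Theorem 3.2 and data processing give
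$$
C\Delta\varepsilon^2\ge(1-2\delta)\log\frac1{2\delta}-\log2\ge c\log\frac1\delta .
$$

For smaller $d$, increase $\varepsilon$ and $\delta$ within $(0,1/16]$ until $d=8\varepsilon^{-2}\log(2/\delta)$. This gives $\Delta\ge cd$. If no such choice exists, then $d\le C$, and $\Delta\ge1$ suffices. ∎

### A.6 Proofs of Theorems 5.1 and 6.1

*Theorem 5.1.* Put $\ell=\|\mathcal A\|_{\mathrm{op}}$ and $O_i=(F(X_i),\|X_i\|)$. By rotation invariance, $T_i$ is independent of $(X_0,\dots,X_{i-1})$, and $(T_1,\dots,T_{i-1})$ is independent of $(X_0,X_i)$. Write $G-\mathbb EG=\sum_iG_i(T_1,\dots,T_i)$, where each $G_i$ is centered in its last argument.

The variable $\mathbb E[G_i\mid\mathcal O_q]$ depends only on $(X_0,O_1,\dots,O_i)$. It has mean zero given $(X_0,O_1,\dots,O_{i-1})$. These variables are therefore orthogonal. Revealing $X_1,\dots,X_{i-1}$ can only increase the norm of the $i$th one, and it turns that variable into $\mathcal A$ applied to the last argument of $G_i$. By the independence above, $\|\mathbb E[G_i\mid\mathcal O_q]\|_2\le\ell\|G_i\|_2$. Summing the squares and using Theorem 4.1 proves the variance bound.

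Taking $G=\operatorname{sgn}(T_i-T_j)$ bounds the mean of each term in Kendall's statistic by $\ell$. For the overlap, let $p_i=\Pr(i\in\widehat{\mathcal N})$, so that $\sum_ip_i=r$. Taking $G=\mathbf 1\{i\in\mathcal N\}$ gives
$$
\mathbb E|\mathcal N\cap\widehat{\mathcal N}|-\frac{r^2}q
=\sum_i\operatorname{Cov}\bigl(\mathbf 1\{i\in\mathcal N\},\mathbf 1\{i\in\widehat{\mathcal N}\}\bigr)
\le\ell\sum_i\sqrt{\frac{rp_i}q}\le\ell r .
$$
∎

*Theorem 6.1.* The score is $X^\top HX/2$, and the score of $F(X)$ is its conditional expectation. Traceless quadratic forms make up an irreducible $O(d)$-invariant subspace of $\mathsf H_2$, of dimension $N_2=(d-1)(d+2)/2$. By Schur's lemma, the mean retained fraction is the trace of the conditional-expectation operator compressed to this subspace, divided by $N_2$. It is thus at most $w_2(F)/N_2\le C(\Delta/d)^2$.

Eliminating $\zeta$ leaves the full information unchanged, because $\operatorname{tr}H=0$. It can only lower the information in the sketch. ∎

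### A.7 Proof of Theorem 7.1

Linear maps and Theorem 3.2 cover bounded $k$, so assume that $k$ is large. The statement for $m$ outputs follows from the one-output lower bound, used on disjoint blocks of coordinates, and from Theorem 3.2.

**Lower bound.** Let $t$ be a large integer, and let $\mathsf T_t$ be the Chebyshev polynomial of degree $t$. Put
$$
R(z)=\frac13\,\mathsf T_t\Bigl(\frac{2z+t}{3t}\Bigr)^2 .
$$
Then $0\le R\le1/3$ on $I_0=[-2t,t]$. The identity $\mathsf T_t(\cosh(v/t))=\cosh v$ shows that $2/3\le R\le1$ on an interval $I_1\subset[t,t+2/t]$ of length at least $c/t$. Let $p$ be the standard Gaussian measure of $\mathbb R\setminus I_0$. The Gaussian measure of $I_1$ is at least $cp$. Set
$$
d=\lfloor1/p\rfloor\le e^{t^2},\qquad b=20t^2,\qquad f(x)=\sum_{j=1}^dj\,A_b(R(x_j)).
$$
Then $\deg f\le Ct^3$ and $d^2(8/9)^b\le1/8$.

The events $E_j=\{|f(X)-j|\le1/8\}$ are disjoint. By (6), $E_j$ occurs when $X_j\in I_1$ and all other coordinates lie in $I_0$. The total probability of these configurations is at least $d\cdot cp\,(1-p)^{d-1}\ge c$. The decoder $\sum_je_j\mathbf 1_{E_j}$ has norm at most one, so
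$$
\sqrt{w_1(f)}\ge\sum_j\mathbb E[X_j\mathbf 1_{E_j}]\ge ct-\sum_j\mathbb E[X_j^-\mathbf 1_{E_j}].
$$

It remains to bound the last sum. The values $X_j<-2t$ contribute at most $de^{-2t^2}\le1$ in total. For the other values, let $f_{(j)}$ be $f$ without its $j$th term, and put $E_j'=\{|f_{(j)}(X)-j|\le1/4\}$. This event is independent of $X_j$. When $X_j\in I_0$, the event $E_j$ implies $E_j'$, and $E_j'$ implies $|f(X)-j|\le3/8$. The last events are disjoint in $j$, so the remaining contribution is at most $\sum_j\Pr(E_j')\le1/(1-p)\le2$.

Thus $\sqrt{w_1(f)}\ge ct-3$. Take $t=\lfloor ck^{1/3}\rfloor$.

**Upper bound.** As in Section A.4, assume that $f$ is regular. Normalize it so that $\operatorname{Var}f(X)=1$. Let $\mu$ be the law of $f(X)$, and let $U$ be its continuous distribution function. With $X'$ an independent copy of $X$, put
$$
r=k^{-1/3},\qquad X(\theta)=X\cos\theta+X'\sin\theta,\qquad\delta=\min_\pm\bigl|f(X(\pm r))-f(X)\bigr| .
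$$

*Step 1: the interval of radius $\delta$ has substantial mass.* Cover $[0,1]$ by at most $2/\eta$ intervals of length $2\eta$, so that any two points within distance $\eta$ lie in a common interval. The variable $U(f(X))$ is uniform, and $2/(1+\cos r)\ge1+r^2/4$. Hypercontractivity gives, for $0<\eta\le1$,
$$
\Pr\bigl(|U(f(X(\pm r)))-U(f(X))|\le\eta\bigr)\le C\eta^{r^2/4}.
$$
The interval $[f(X)-\delta,f(X)+\delta]$ contains one of the values $f(X(\pm r))$. Integrating the tail bound yields
$$
\mathbb E\log\frac1{\mu[f(X)-\delta,f(X)+\delta]}\le\frac C{r^2}. \tag{10}
$$

*Step 2: the radius is controlled by the gradient.* For a function $v$ on the circle, define
$$
\Omega v(\theta)=\sup_{0<a,b\le r}\frac{b\,v(\theta+a)+a\,v(\theta-b)}{a+b}-v(\theta).
$$
The operator $\Omega$ is subadditive and ignores additive constants.

Let $v(\theta)=\log|e^{i\theta}-z|$, and let $x$ be the circular distance from $\theta$ to $\arg z$. By (5),
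$$
|v''(\theta)|\le\frac{|z|}{|e^{i\theta}-z|^2}\le\frac C{x^2}.
$$
The weights in $\Omega$ cancel the linear Taylor term, so $\Omega v\le Cr^2/x^2$ for $x\ge2r$. For every $x>0$, (5) also gives $\Omega v\le\log(1+\pi r/x)$. Hence $\int\Omega v\,d\theta\le Cr$.

Now put $u(\theta)=\log|\frac d{d\theta}f(X(\theta))|$. Almost surely, $u$ is a constant plus at most $2k$ functions of the preceding form. Rotation invariance gives $\mathbb E\,\Omega u(0)\le Ckr$.

By the mean value theorem and $r\le1$, there are $a,b\in(0,r)$ such that
$$
\log\delta\le\min\{u(a),u(-b)\}\le u(0)+\Omega u(0).
$$
Since $u(0)=\log|\langle\nabla f(X),X'\rangle|$, we obtain
$$
\mathbb E\log\delta\le\mathbb E\log\|\nabla f(X)\|+Ckr. \tag{11}
$$

*Step 3: a reference density.* Define the subprobability density
$$
\nu(y)=\sum_{l\in\mathbb Z}\frac1{4(1+l^2)}\cdot\frac{\mu[y-e^l,y+e^l]}{2e^l}.
$$
The Hermite expansion of $f$ shows that each polynomial $f(X(\pm r))-f(X)$ has squared $L^2$ norm between $2(1-\cos r)$ and $4$. Carbery–Wright then gives $\mathbb E|\log\delta|\le Ck^2$. Hence $l=\lceil\log\delta\rceil$ satisfies $\mathbb E\log(1+l^2)\le C\log k$. Keeping only this term of $\nu$, and using (10) and (11),
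$$
-\mathbb E\log\nu(f(X))\le\mathbb E\log\|\nabla f(X)\|+C(r^{-2}+kr+\log k).
$$

Write $X=(V+V')/\sqrt2$, with $V,V'$ independent standard Gaussians. By (3) and Jensen's inequality,
$$
\mathbb E\log p(f(X)\mid V)\le\log k-\mathbb E\log\|\nabla f(X)\| .
$$
The gradient terms cancel in the variational bound, leaving $I(V;f(X))\le Ck^{2/3}$.

Finally, a law with mean $a$ has divergence at least $\|a\|^2/2$ from the standard Gaussian, and $\mathbb E[V\mid f(X)]=\mathbb E[X\mid f(X)]/\sqrt2$. Therefore $w_1(f)\le4I(V;f(X))\le Ck^{2/3}$. ∎

## References

[1] P. Sao. Exact limits of random projections for preserving geometry: distance recovery, nearest-neighbor rankings, and covariance shape in Gaussian models. arXiv:2609.02155, 2026.

[2] K. G. Larsen and J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. *FOCS*, 2017.

[3] T. S. Jayram and D. P. Woodruff. Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error. *ACM Trans. Algorithms* 9, 2013.

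[4] D. M. Kane, R. Meka, and J. Nelson. Almost optimal explicit Johnson–Lindenstrauss families. *RANDOM*, 2011.

[5] N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.

[6] M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.* 13, 2003.

[7] H. Alpert and L. Guth. A family of maps with many small fibers. *J. Topol. Anal.* 7, 2015.

[8] B. Z. Kacewicz and G. W. Wasilkowski. How powerful is continuous nonlinear information for linear problems? *J. Complexity* 2, 1986.

[9] D. Krieg, E. Novak, and M. Ullrich. How many continuous measurements are needed to learn a vector? arXiv:2412.06468.

[10] B. Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. *J. Geom. Anal.* 28, 2018. arXiv:1702.02315.

[11] D. M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomials. arXiv:0912.2709.

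[12] S.-Y. Cheng, P. Li, and S.-T. Yau. Heat equations on minimal submanifolds and their applications. *Amer. J. Math.* 106, 1984.

[13] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

[14] R. O'Donnell. *Analysis of Boolean Functions*, Chapters 9–11. Cambridge University Press, 2014.

[15] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.

[16] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51, 2005.
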